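# Global minimization of the energy of a planar water tank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A membrane carrying a prescribed volume of water has a nonconvex energy, whose number of concave directions can grow like the area of the tank. We prove that in the plane, and without obstacle, this energy can be minimized globally in quasi-polynomial time. For a planar network with data of size $N$, accuracy $1/N$ is reached by solving $\exp(O(\log^3N))$ convex problems. The same bound holds for the continuous problem on any union of grid squares with a piecewise constant load, and in particular for Temam's plasma problem. For the discrete problem with an obstacle, the bound is exponential only in the number of contact nodes or, on a square grid, in the length of the contact line. The proof rests on a spectral theorem: in every planar network with $n$ nodes, fixing one suitable node closes a fraction of order $1/\log n$ of the spectral gap. Planarity is needed, since the problem is NP-hard on networks with two layers.

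*Keywords:* Obstacle problem; Nonconvex variational problems; Global optimization; Plasma problem; Planar networks; Decomposition algorithms

## 1. Introduction

Let $\Omega$ be a bounded open subset of $\mathbb R^2$, $f$ a load, $\Phi$ an obstacle and $L>0$ a volume of water. For a downward displacement $v$ and a water level $h$, set
$$
J(v,h)=\frac12\int_\Omega|\nabla v|^2-\int_\Omega fv-\frac12\int_\Omega (v-h)_+^2-hL .
$$
The water tank problem of Bonnans, Bessi Fourati and Smaoui [6] is
$$
\operatorname{Min}\ F(v):=\max_{h\in\mathbb R}J(v,h);\qquad v\in H^1_0(\Omega),\quad v\le\Phi. \tag{RP}
$$
These authors proved existence of solutions and gave second-order optimality conditions. They also proposed an algorithm that solves one classical obstacle problem per step. Its limit points are stationary, but need not solve (RP).

When $f=0$ and $\Phi=+\infty$, this is the plasma problem of Temam [19] and of Berestycki and Brézis [3]. Its stationary point is unique on small domains [20]; see Bartolucci and Jevnikar [2] for superlinear laws. Uniqueness fails in general (Schaeffer [18]), so a global method is needed.

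The general methods known to us take exponential time. The method of Vavasis [21] is exponential in the number of negative eigenvalues, which here may be proportional to the area of $\Omega$. Dynamic programming over planar separators [14] is exponential in the square root of the number of nodes. The scheme of Bomze and de Klerk [5] for quadratic programs on a simplex is exponential in the inverse of the accuracy. So is the scheme of Fox, Klein and Mozes [10] for planar bisection, another problem with a volume constraint.

We show that, in the plane and in the absence of contact, *a few props remove the nonconvexity*. A prop is a node at which the displacement is prescribed. We work with planar networks, which include the lumped finite element discretizations on nonobtuse triangulations. With $N$ a bound on the data and on the inverse accuracy, the results are as follows.

- Without obstacle, an equilibrium that is stable with margin $1/N$ solves a convex program, once its water level and $O(\log^2N)$ of its nodal values are given (Theorem 5.2).
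- Without obstacle, a point whose energy is within $1/N$ of the global minimum is obtained from $\exp(O(\log^3N))$ convex problems (Theorem 6.2). There is no assumption on the shape of the tank, and no uniqueness or second-order sufficient condition. Theorem 7.1 transfers this to (RP) on unions of grid squares with piecewise constant loads.
- With an obstacle, on a square grid, the bound is $\exp(O(\log^3N+a\log^4N))$, provided the contact line of some solution meets at most $a$ unit squares (Theorem 6.2).
- Without planarity the problem is NP-hard, even with no load and no obstacle (Theorem 8.1).

We do not remove the exponential dependence on $a$. The bounds are complexity statements, and we make no claim of practical efficiency.

The main tool is Theorem 4.1, which is of independent interest. It implies that every irreducible reversible continuous-time Markov chain on a planar graph with $n$ states has a state that is hit, from equilibrium, within $O(\log n)$ relaxation times on average. Planar operators with one negative eigenvalue were studied by Colin de Verdière [8], whose concern was their kernel. The first two lemmas of our proof adapt the flow method of Biswal, Lee and Rao [4]. The new step turns intersecting random paths into a flow from a single node. The idea that a few nodal values may determine a solution goes back to Foias and Temam [9].

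## 2. Setting

Let $V$ be a set of $n$ nodes. We call a symmetric matrix indexed by $V$ *planar* if its off-diagonal entries are nonpositive and the nonzero ones form a planar graph. We write $H[U]$ for the principal submatrix of $H$ on $U$, and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. Missing eigenvalues are taken equal to $+\infty$. The Euclidean norm is $|\cdot|$.

A *tank* consists of a planar stiffness matrix $A$, a load $f\in\mathbb R^V$, an obstacle $\Phi\in(\mathbb R\cup\{+\infty\})^V$, a volume $L$, and convex functions $p_i:\mathbb R\to\mathbb R_+$ vanishing on $\mathbb R_-$. For *water*, $p_i(s)=m_is_+$ with masses $m_i>0$. The tank has *size* $N$, an integer with $N\ge\max(n,2)$, if
$$
N^{-1}I\preceq A\preceq NI,\qquad |f_i|\le N,\qquad \Phi_i\ge -N,\qquad N^{-1}\le L\le N, \tag{1}
$$
and each $p_i$ is $N$-Lipschitz with $p_i(N)\ge 1/N$. One may always increase $N$. The laws $m_is_+^q$, $q>1$, of [3] are included, since continuing $p_i$ affinely beyond the value $L$ does not change the problem.

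Let $\beta_i(s)=\int_0^sp_i$, and let $p(v-h)$ be the vector with entries $p_i(v_i-h)$. Set
$$
J(v,h)=\tfrac12v^TAv-f^Tv-\sum_i\beta_i(v_i-h)-hL,\qquad G(v,h)=\sum_ip_i(v_i-h).
$$
The function $J(v,\cdot)$ is concave, with derivative $G(v,\cdot)-L$. It is maximal at the unique level $h(v)$ where $G=L$. Monotonicity of the $p_i$ gives $|h(v)-h(v')|\le\|v-v'\|_\infty$. The discrete problem is
$$
\operatorname{Min}\ F(v):=J(v,h(v));\qquad v\le\Phi. \tag{P}
$$
Taking $h=\max_iv_i$ gives $F(v)\ge\frac12v^TAv-f^Tv-L\|v\|_\infty$. Hence (P) has solutions.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. Optimality conditions

Let $\bar v\le\Phi$. Denote its level by $\bar h=h(\bar v)$ and its contact set by $\mathcal C=\{\bar v=\Phi\}$. Let $d_i\in[0,N]$ be the left derivative of $p_i$ at $\bar v_i-\bar h$, and set
$$
H=A-\operatorname{diag}(d).
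$$
This matrix is planar, and $H\succeq-NI$. We call $\bar v$ *stationary* if
$$
A\bar v\le f+p(\bar v-\bar h),\quad\text{with equality outside }\mathcal C. \tag{2}
$$

**Lemma 3.1.** *A local solution $\bar v$ of* (P) *is stationary, and $\lambda_2(H[V\setminus\mathcal C])\ge0$.*

**Proof.** The right derivative of $p_i$ at $x=\bar v_i-\bar h$ is at least $d_i$. Therefore
$$
\beta_i(x+y)\ge\beta_i(x)+p_i(x)y+\tfrac12d_iy^2+o(y^2).
$$
Given $z$, write $h(\bar v+sz)=\bar h+sk_s$, with $k_s$ bounded. Using $G(\bar v,\bar h)=L$, we obtain
$$
F(\bar v+sz)-F(\bar v)\le s\,z^T\big(A\bar v-f-p(\bar v-\bar h)\big)+\frac{s^2}2\Big(z^TAz-\sum_id_i(z_i-k_s)^2\Big)+o(s^2).
$$
The first-order term gives (2). If $z$ vanishes on $\mathcal C$ and $d^Tz=0$, then $\sum d_i(z_i-k_s)^2\ge\sum d_iz_i^2$, and so $z^THz\ge0$. Thus $H[V\setminus\mathcal C]$ is nonnegative on a subspace of codimension at most one. □

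A stationary point solves a classical obstacle problem with load $f+g$, where $g\ge0$ and $\sum g_i=L$. Moreover $0<\max_i\bar v_i-\bar h\le N^3$, because $p_i(s)\ge s/N^2$ for $s\ge N$. Hence there is a fixed power $B$ of $N$ such that every stationary point satisfies
$$
\|\bar v\|_\infty\le B,\qquad|\bar h|\le B. \tag{3}
$$

The next lemma is a quantitative form of a classical fact: for a convex nonlinearity, a linearly stable solution is the least one (see [12]).

**Lemma 3.2.** *Let $\bar v$ be stationary, $P\subset V$, $\sigma\ge0$ and $\rho\in\mathbb R$. Assume that $u\ge\bar v-\sigma$ on $P$, and that*
$$
(Au)_i\ge f_i+p_i(u_i-\bar h)+\rho\qquad\text{whenever } i\notin P\text{ and }u_i<\bar v_i .
$$
*Then $z=(\bar v-u)_+\mathbf 1_{V\setminus P}$ satisfies $z^THz\le(N^2\sigma-\rho)\|z\|_1$.*

**Proof.** Let $y=\bar v-u$, and let $z_i>0$. By (2) and the convexity of $p_i$, we have $(Ay)_i\le d_iz_i-\rho$. Also $z_i=y_i$, and $z_j\ge y_j-\sigma$ for all $j$. Since $-N\le A_{ij}\le0$ for $j\ne i$, it follows that $(Az)_i\le(Ay)_i+N^2\sigma$. Multiply by $z_i$ and sum. □

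## 4. A spectral theorem for planar networks

**Theorem 4.1.** *Let $H$ be any planar matrix on $n\ge2$ nodes. There is a node $o$ such that*
$$
\lambda_1\big(H[V\setminus\{o\}]\big)\ \ge\ \lambda_1(H)+\frac{c}{\log n}\big(\lambda_2(H)-\lambda_1(H)\big). \tag{4}
$$

The constant depends neither on the degrees nor on the entries of $H$.

In the three lemmas below, we consider a connected planar graph on $V$, with conductances $c_e>0$ and a positive probability $\pi$ on $V$. We assume that
$$
\operatorname{Var}_\pi u\le\mathcal E(u):=\sum_{e=ij}c_e(u_i-u_j)^2\qquad\text{for all }u\in\mathbb R^V. \tag{5}
$$
Paths are simple, and may consist of one node. We use two known results.

**(a)** (Klein, Plotkin and Rao [13]; Rao [17].) There is an absolute constant $\kappa$ with the following property. For every planar graph with positive edge lengths and every $\Delta>0$, there is a random partition of the nodes into sets of diameter at most $\Delta$ such that, for each node $x$, the ball of radius $\Delta/\kappa$ about $x$ lies in the part of $x$ with probability at least $1/2$. Distances are those of the whole graph.

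**(b)** (van Kampen and Flores; see [15, Section 5.1].) Under any continuous map of the complete graph $K_5$ into the plane, two edges without a common vertex have intersecting images.

**Lemma 4.2.** *There is a random path $\gamma$, whose initial and final nodes are independent with law $\pi$, such that $q_e:=\mathbb P(e\in\gamma)$ satisfies $\sum_eq_e^2/c_e\le C$.*

**Proof.** The attainable vectors $q$ form a compact convex set. By the minimax theorem,
$$
\min_q\Big(\sum_e q_e^2/c_e\Big)^{1/2}=\max\Big\{\mathbb E\operatorname{dist}_\ell(x,y):\ \ell\ge0,\ \sum_ec_e\ell_e^2\le1\Big\},
$$
where $x,y$ are independent with law $\pi$. By continuity it suffices to consider $\ell>0$. By (5), every 1-Lipschitz function for $\operatorname{dist}_\ell$ has variance at most 1.

Apply (a) with $\Delta=5\kappa$. Let $\rho(x)$ be the minimum of 5 and the distance from $x$ to the complement of its part. Fix a partition for which $\pi(\rho=5)\ge1/2$. Give independent random signs to the parts, and put $u=\pm\rho/2$ accordingly. This function is 1-Lipschitz, and its expected variance is at least
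$$
\tfrac14\,\mathbb E\big[\rho(x)^2;\ x\text{ and }y\text{ lie in different parts}\big].
$$
If every part had mass at most $1/2$, this would be at least $25/16$, which is impossible. So some part $U$ has mass greater than $1/2$.

Now let $u=\operatorname{dist}_\ell(\cdot,U)$. The Cauchy–Schwarz inequality gives $(\mathbb Eu)^2\le\frac12\mathbb Eu^2$, hence $(\mathbb Eu)^2\le\operatorname{Var}_\pi u\le1$. Therefore $\mathbb E\operatorname{dist}_\ell(x,y)\le\Delta+2$. □

**Lemma 4.3.** *Two independent copies of $\gamma$ share a node with probability at least $1/15$.*

**Proof.** Draw $x_1,\dots,x_5$ independently with law $\pi$. For each $a<b$, draw independently a path with the law of $\gamma$ conditioned to go from $x_a$ to $x_b$. In a plane drawing of the graph, these ten paths define a continuous map of $K_5$. By (b), two paths with disjoint pairs of indices share a node. There are 15 such pairs of paths, and each is distributed as two independent copies of $\gamma$. □

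**Lemma 4.4.** *There is a node $o$ such that $\sum_i\pi_iu_i^2\le C\log n\;\mathcal E(u)$ whenever $u_o=0$.*

**Proof.** We construct a walk that changes path $O(\log n)$ times, choosing each time among twice as many paths as before.

*Step 1: intersecting pairs.* Represent the law of $\gamma$ by a step function $s\mapsto\gamma_s$ on $[0,1]$, with Lebesgue measure. Repeatedly discard a path if the remaining paths that meet it have total probability less than $1/60$. This removes from the set of intersecting pairs a measure of at most $1/30$.

By Lemma 4.3, the remaining intersecting pairs form a symmetric set $I\subset[0,1]^2$ of measure at least $1/30$. Each nonempty section $I_s=\{t:(s,t)\in I\}$ has measure at least $1/60$.

For $(s,t)\in I$, choose a common node $X(s,t)=X(t,s)$ of $\gamma_s$ and $\gamma_t$, depending only on these two paths. Order $I_s$ by the position of $X(s,t)$ along $\gamma_s$, breaking ties by the value of $t$. For each $j\ge0$, cut $I_s$ into $2^j$ consecutive *blocks of level $j$*, of equal measure.

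*Step 2: the walk.* Let $r=\lceil\log_2n\rceil$, and draw $(s_r,t_r)$ uniformly in $I$. For $j=r,r-1,\dots,0$, draw $t'$ uniformly in the block of level $j$ of $I_{s_j}$ that contains $t_j$, and set
$$
(s_{j-1},t_{j-1})=(t',s_j).
$$
Resampling within a block and exchanging the coordinates both preserve the uniform law on $I$. So each $(s_j,t_j)$ is uniform on $I$, and $s_j$ has density at most 30.

Put $X_j=X(s_j,t_j)$. At stage $j\ge0$, the walk follows $\gamma_{s_j}$ from $X_j$ to $X_{j-1}$. At the last stage, $j=-1$, it follows $\gamma_{s_{-1}}$ from $X_{-1}$ to the initial node $Y$ of that path.

Let $\nu_x=\mathbb P(X_r=x)$, and call $x$ *heavy* if $\nu_x\ge1/(2n)$. The heavy nodes have total mass at least $1/2$. Let $\theta_x^j(e)$ be the probability, given $X_r=x$, that the edge $e$ is used at stage $j$.

*Step 3: two bounds.* Given $X_r=x$ with $x$ heavy, the density of $s_j$ is at most $120\cdot2^j$. For $j=r$, this holds because the density is at most $30\cdot2n$. For $j<r$, it holds because $s_j$ is drawn uniformly in a block of measure at least $2^{-j-1}/60$. Consequently
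$$
\theta_x^j(e)\le120\cdot2^jq_e,\qquad\mathbb P(Y=i\mid X_r=x)\le60\,\pi_i . \tag{6}
$$

On the other hand, fix $j\ge0$, a value of $s_j$, and an edge $e$ of $\gamma_{s_j}$. This edge can be used at stage $j$ only if the block of $t_j$ has intersection nodes on both sides of $e$. At most one of the $2^j$ blocks has this property, and $t_j$ is uniform on $I_{s_j}$. Hence
$$
\sum_x\nu_x\theta_x^j(e)\le30\cdot2^{-j}q_e . \tag{7}
$$
This also holds for $j=-1$, since $s_{-1}$ has density at most 30.

*Step 4: conclusion.* For $k\le j$, apply (6) to stage $k$ and (7) to stage $j$. We get
$$
\sum_{x\text{ heavy}}\nu_x\,\theta_x^k(e)\,\theta_x^j(e)\le C\,2^{k-j}q_e^2 .
$$
Let $\theta_x=\sum_j\theta_x^j$. Summing over $j$, $k$ and $e$, and using Lemma 4.2, we obtain
$$
\sum_{x\text{ heavy}}\nu_x\sum_e\theta_x(e)^2/c_e\le C(r+2).
$$
So some heavy node $o$ satisfies $\sum_e\theta_o(e)^2/c_e\le C\log n$.

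Let $u_o=0$, and set $\mu=\mathbb E[u_Y\mid X_r=o]$. Summing the increments of $u$ along the walk gives
$$
\mu^2\le\Big(\sum_{e=ij}\theta_o(e)|u_i-u_j|\Big)^2\le C\log n\;\mathcal E(u).
$$
By (6), $(\mu-\sum\pi_iu_i)^2\le60\operatorname{Var}_\pi u$. Together with (5), this proves the lemma. □

**Proof of Theorem 4.1.** Write $\lambda_k=\lambda_k(H)$. By interlacing we may assume $\lambda_1<\lambda_2$. Then $\lambda_1$ belongs to exactly one connected component of the graph of $H$, and the other components have their spectrum in $[\lambda_2,\infty)$. If that component is a single node, delete it. Otherwise it suffices to treat that component, so we assume that the graph is connected.

Let $\phi>0$ be the unit eigenvector for $\lambda_1$. Put $\pi_i=\phi_i^2$ and $c_{ij}=-H_{ij}\phi_i\phi_j/(\lambda_2-\lambda_1)$. For $z_i=\phi_iu_i$, we have
$$
z^T(H-\lambda_1I)z=(\lambda_2-\lambda_1)\,\mathcal E(u),\qquad|z|^2=\sum_i\pi_iu_i^2 .
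$$
Thus (5) holds, and Lemma 4.4 gives (4). □

**Remark 4.5.** (i) The logarithm is sharp. For the graph Laplacian of a square grid, $\lambda_1=0$ and $\lambda_2\ge c/n$. The test function $\log(1+|x-o|)$ shows that the left-hand side of (4) is at most $C/(n\log n)$ for every $o$.

(ii) For a reversible continuous-time Markov chain started from equilibrium, the mean hitting time of $o$ is at most the inverse of the first eigenvalue of the chain killed at $o$. This gives the statement made in the introduction.

## 5. How many props are needed?

**Corollary 5.1.** *Let $H$ be planar on at most $n$ nodes, with $\lambda_2(H)\ge\mu$ and $\lambda_1(H)\ge\mu-D$. For $0<\sigma\le D$, one can delete at most $C\log(2n)\log(2D/\sigma)$ nodes so that the remaining matrix has $\lambda_1\ge\mu-\sigma$.*

**Proof.** Deleting a node preserves planarity and does not decrease $\lambda_2$. As long as $\mu-\lambda_1$ is positive, Theorem 4.1 gives a deletion that multiplies it by at most $1-c/\log(2n)$. If only one node is left, delete it. □

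We say that a stationary point is *stable with margin $1/N$* if $z^THz\ge|z|^2/N$ whenever $d^Tz=0$.

**Theorem 5.2.** *Consider a tank of size $N$ without obstacle.*

(i) *If $\bar v$ is stable with margin $1/N$, there is a set $P$ of $O(\log^2N)$ nodes such that $\bar v$ is the unique solution of the convex program*
$$
\operatorname{Min}\ \sum_iv_i;\qquad Av\ge f+p(v-\bar h),\qquad v=\bar v\ \text{ on }P .
$$
*For water this is a linear program.*

(ii) *The set of points that are stable with margin $1/N$ is covered by $\exp(O(\log^3N))$ balls of radius $1/N$ in the uniform norm.*

**Proof.** (i) We have $\lambda_2(H)\ge1/N$. Corollary 5.1 gives a set $P$ of the required size with $H[V\setminus P]\succeq I/(2N)$. The point $\bar v$ is feasible. If $u$ is feasible, Lemma 3.2 with $\sigma=\rho=0$ gives $z=0$, that is, $u\ge\bar v$.

(ii) Let $\sigma=N^{-7}$. Classify the points by their set $P$, and by the intervals of length $\sigma$ that contain their level and their values on $P$. By (3), there are $\exp(O(\log^3N))$ classes. If $\bar v$ and $u$ are in the same class, Lemma 3.2 applies with $\rho=-N\sigma$. It gives $|z|\le4N^3\sqrt n\,\sigma\le1/N$. Exchange $\bar v$ and $u$ to conclude. □

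In the presence of an obstacle, one can place a prop at every contact node and then apply Corollary 5.1. On a square grid, far fewer unknown values are needed.

A *grid tank* has $V\subset\varepsilon\mathbb Z^2$, where $1/\varepsilon\le N$ is a power of two. It has $A_{ii}=4$, $A_{ij}=-1$ for lattice neighbors, and $p_i(s)=\varepsilon^2s_+$. Vectors are extended by zero to the whole lattice. A *cell* is a square $[k,k+1)\times[l,l+1)$ with $k,l\in\mathbb Z$. The *contact line* of $\bar v$ is the set of nodes of $\mathcal C$ that have a lattice neighbor outside $\mathcal C$.

**Proposition 5.3.** *Let $\bar v$ be a local solution for a grid tank, whose contact line meets $a$ cells, and let $0<\sigma<1$. There are sets $\mathcal C_0\subset\mathcal C$ and $P_0\subset V$ such that*
$$
|P_0|\le Ca\log N\log^2(2/\sigma),\qquad\lambda_2\big(H[V\setminus(\mathcal C_0\cup P_0)]\big)\ge-\sigma/2 .
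$$
*The set $\mathcal C_0$ is determined by the $a$ cells and $36a$ further bits.*

**Proof.** If $a=0$, then $\mathcal C$ is empty and Lemma 3.1 applies. Otherwise, let $U$ be the union of the $a$ cells and of their eight neighbors. The lattice minus $U$ has at most $36a$ components. Each of them is contained in $\mathcal C$ or disjoint from it. So $\mathcal C_0=\mathcal C\setminus U$ has the stated description.

Let $\kappa=\log(50/\sigma)$. Let $s$ be a negative power of two of order $c/(\kappa\sqrt{\log N})$, with $c$ small. If $s\le\varepsilon$, take $P_0=U\cap V$, and conclude by Lemma 3.1 and interlacing. Otherwise, divide $U$ into squares of side $s$, and let $P_0$ consist of their lower left corners that belong to $V$.

In a $b\times b$ grid, all effective resistances are $O(\log 2b)$ [7]. So a function $y$ that vanishes at one node of such a grid satisfies $\sum y_i^2\le Cb^2\log(2b)\sum(y_i-y_j)^2$. By the choice of $s$,
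$$
y^TAy\ge25\kappa^2\varepsilon^2|y|^2\qquad\text{if }y\text{ is supported in }(U\cap V)\setminus P_0. \tag{8}
$$

We now use Agmon's method of exponential weights [1]. Let $z$ be a unit eigenvector of $H[V\setminus(\mathcal C_0\cup P_0)]$, with eigenvalue $\lambda\le0$. Let $O$ be the set of lattice nodes outside $U\cup\mathcal C$. A lattice path from $\mathcal C$ to $O$ meets the contact line, so its length is at least 1. Using the lattice distance, with edges of length $\varepsilon$, put
$$
\psi=\exp\big(\kappa\min(1,\operatorname{dist}(\cdot,O))\big),\qquad y=(\psi-1)z .
$$
Then (8) applies to $y$. Summing over lattice edges and using $\kappa\varepsilon\le1$, we get
$$
y^THy=\lambda|y|^2+\sum_{ij}(\psi_i-\psi_j)^2z_iz_j\le6\kappa^2\varepsilon^2|\psi z|^2\le12\kappa^2\varepsilon^2\big(|y|^2+1\big).
$$
Since $y^THy\ge y^TAy-\varepsilon^2|y|^2$, it follows that $|y|\le1$. Hence $|z\mathbf 1_{\mathcal C}|\le(e^\kappa-1)^{-1}\le\sigma/49$.

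Suppose that two eigenvalues were below $-\sigma/2$, and let $z$ be a unit vector in the span of their eigenvectors. Since $\|H\|\le8$, the vector $z'=z\mathbf 1_{V\setminus\mathcal C}$ would satisfy
$$
z'^THz'\le-\sigma/2+16\sqrt2\,\sigma/49<0 .
$$
Thus $H[V\setminus\mathcal C]$ would be negative definite on a plane, in contradiction with Lemma 3.1. □

## 6. A global decomposition algorithm

A global solution need not be stable with a margin, and then its props may fail to determine it. We will recover its energy nevertheless, by adding a small overload.

Fix $P\subset V$, values $t\in\mathbb R^P$ with $t\le\Phi$ on $P$, and a level $h$. Let $S(b)$ be the solution of the classical obstacle problem
$$
\operatorname{Min}\ \tfrac12v^TAv-b^Tv;\qquad v\le\Phi,\qquad v=t\ \text{ on }P. \tag{9}
$$
Since the off-diagonal entries of $A$ are nonpositive, $S(b)$ is nondecreasing in $b$ and in $t$. Let $0<\sigma<\delta<1$, with $M=1/\sigma$ an integer. The following is the iteration of [6], with props added and the level frozen.

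**Propped relaxation algorithm PRA$(P,t,h)$.**

1. Set $w^0=S(f)$. For $0\le k<M$, set $w^{k+1}=S\big(f+p(w^k-h)\big)$.
2. Set $u^0=w^M$. For $k=0,1,\dots$, while $k<M$ and $G(u^k,h)<L$, set $u^{k+1}=S\big(f+\delta\mathbf 1+p(u^k-h)\big)$.
3. Return the first point of the polygonal line $u^0,u^1,\dots$ at which $G(\cdot,h)=L$. If there is none, return the last iterate.

The output is always feasible for (P).

**Proposition 6.1.** *There are fixed negative powers $\sigma,\delta$ of $N$ with the following property. Let $\bar v$ be stationary, and assume that*
$$
H[V\setminus P]\succeq-\sigma I,\qquad0\le\bar v-t\le\sigma\ \text{ on }P,\qquad0\le h-\bar h\le\sigma. \tag{10}
$$
*Then the output $v$ of* PRA$(P,t,h)$ *satisfies $F(v)\le F(\bar v)+1/N$.*

**Proof.** Below, the exponents $C$ do not depend on $\sigma$ or $\delta$.

*Monotonicity.* By induction, both sequences are nondecreasing, and $w^k\le\bar v$. In particular $G(w^k,h)\le L$. So every water load used by the algorithm has total mass at most $L$, and all iterates are bounded by $N^C$. Hence any $M$ consecutive steps of either sequence include one of length at most $N^C\sigma$.

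*Descent.* In $J(\cdot,h)$, replace each $\beta_i$ by its tangent at $w_i^k-h$. This gives a convex majorant, which is exact at $w^k$ and is minimized over the feasible set of (9) at $w^{k+1}$. So $J(\cdot,h)\le J(w^k,h)$ on the segment $[w^k,w^{k+1}]$. The same argument applies in step 2 to $J(v,h)-\delta\sum v_i$. Therefore the output satisfies
$$
J(v,h)\le J(w^k,h)+N^C\delta\qquad\text{for all }k\le M. \tag{11}
$$

*The first phase reaches the right energy.* Choose $k<M$ with $|w^{k+1}-w^k|\le N^C\sigma$. Put $w=w^{k+1}$, $y=\bar v-w\ge0$ and $z=y\mathbf 1_{V\setminus P}$. The slope of $p_i$ is at most $d_i$ to the left of $\bar v_i-\bar h$. Thus
$$
J(\bar v,\bar h)-J(w,\bar h)\ge y^T\big(Aw-f-p(w-\bar h)\big)+\tfrac12y^THy .
$$
Up to an error $N^C\sigma$, the right-hand side equals
$$
z^T\big(Aw-f-p(w^k-h)\big)+\tfrac12z^THz .
$$
The first term is nonnegative, because $w$ solves (9) with this load and $w+z$ is feasible for (9). The second is at least $-N^C\sigma$ by (10). Hence $J(w,h)\le F(\bar v)+N^C\sigma$, and (11) gives
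$$
J(v,h)\le F(\bar v)+N^C\delta. \tag{12}
$$

*The second phase reaches the right level.* If $G(v,h)=L$, then $F(v)=J(v,h)$. Otherwise $v=u^M$ and $G(v,h)<L$. In that case, choose $k<M$ with $|u^{k+1}-u^k|\le N^C\sigma$, and put $u=u^{k+1}$.

If $i\notin P$ and $u_i<\bar v_i$, the obstacle is inactive for $u$ at $i$. So
$$
(Au)_i=f_i+\delta+p_i(u_i^k-h)\ge f_i+p_i(u_i-\bar h)+\delta-N^C\sigma .
$$
By Lemma 3.2 and (10), the vector $z=(\bar v-u)_+\mathbf 1_{V\setminus P}$ satisfies
$$
-\sigma\|z\|_\infty\|z\|_1\le z^THz\le(N^C\sigma-\delta)\|z\|_1 .
$$
Since $\|z\|_\infty\le N^C$, this forces $z=0$ when $\delta/\sigma$ is a large enough power of $N$.

Then $v\ge u\ge\bar v-\sigma$, and so $G(v,\bar h-\sigma)\ge L>G(v,h)$. It follows that $h-2\sigma\le h(v)\le h$. On $[h(v),h]$ we have $|\partial_hJ(v,\cdot)|\le L$, whence $F(v)\le J(v,h)+2L\sigma$.

In both cases, (12) gives $F(v)\le F(\bar v)+N^C\delta$. Choose first $\delta$, and then $\sigma$. □

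We can now state the main result. Besides the problems (9), each run of PRA needs only to evaluate the $p_i$ and $\beta_i$ and to solve one monotone scalar equation. One more such equation gives the value of $F$ at the output.

**Theorem 6.2.** *Given a tank of size $N$ and an integer $a\ge0$, there are deterministic algorithms with the following properties.*

(i) *After solving $\exp(O(\log^3N+a\log N))$ problems* (9)*, the first returns a feasible $v$ such that*
$$
F(v)\le F(\bar v)+1/N \tag{13}
$$
*for every local solution $\bar v$ with at most $a$ contact nodes. In particular, without obstacle,*
$$
F(v)\le\operatorname{val}(\mathrm P)+1/N
$$
*after $\exp(O(\log^3N))$ problems* (9)*.*

(ii) *For a grid tank, after solving $\exp(O(\log^3N+a\log^4N))$ problems* (9)*, the second returns a feasible $v$ satisfying* (13) *for every local solution whose contact line meets at most $a$ cells.*

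*For water and rational data, the running times are these bounds multiplied by a polynomial in the bit length of the data.*

**Proof.** Take $\sigma$ and $\delta$ from Proposition 6.1.

(i) Apply Lemma 3.1 and Corollary 5.1 to $H[V\setminus\mathcal C]$. We obtain a set $P\supset\mathcal C$ of at most $a+C\log^2N$ nodes with $H[V\setminus P]\succeq-\sigma I$.

Run PRA for all sets $P$ of at most this size, and for all admissible $t,h$ whose entries are multiples of $\sigma$ in $[-B-1,B+1]$. Return the output with the least value of $F$. There are $N^{O(a+\log^2N)}$ runs, each with at most $2M+1$ problems (9). By (3), one of the runs satisfies (10).

(ii) Apply Proposition 5.3, and then Corollary 5.1 with $\mu=-\sigma/2$ and tolerance $\sigma/2$. We obtain a suitable set $P=\mathcal C_0\cup P_1$, where $|P_1|=O(\log^2N+a\log^3N)$. Enumerate the $N^{O(a)}$ descriptions of $\mathcal C_0$, keeping those that give a subset of $V$ on which $\Phi\le B$. Set $t=\Phi$ on $\mathcal C_0$, and enumerate $P_1$, its values and $h$ as in (i).

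Finally, (9) is a convex quadratic program, so it can be solved exactly in polynomial time. For water, each iterate is the image of the preceding one under an affine map with coefficients of polynomial bit length. Bit lengths therefore stay polynomial during a run. The scalar equations are piecewise linear. □

## 7. Approximation of the continuous problem

In this section $F$ and $J$ are the continuous functionals of the introduction.

**Theorem 7.1.** *Let $R\ge2$ be an integer, and let $\Omega\subset(0,R)^2$ be the interior of any nonempty union of closed squares of the grid $R^{-1}\mathbb Z^2$. Assume that $f$ is constant on each square, that $|f|\le R$ and $R^{-1}\le L\le R$, that these data are rational, and that there is no obstacle. Then a piecewise affine $v\in H_0^1(\Omega)$ with*
$$
F(v)\le\operatorname{val}(\mathrm{RP})+1/R
$$
*can be computed in time $\exp(O(\log^3R))$, multiplied by a polynomial in the bit length of the data.*

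**Proof.** Let $\varepsilon$ be a large negative power of $R$. Cut the squares of $\varepsilon\mathbb Z^2$ along parallel diagonals, and use the hat functions $\varphi_i$ of the nodes in $\Omega$. Their stiffness matrix is the five-point matrix. With $f_i=\int f\varphi_i$ and $p_i(s)=\varepsilon^2s_+$, we obtain a tank, whose cost we denote by $F_\varepsilon$. Below, the exponents $C$ do not depend on $\varepsilon$.

*Bounds.* Put $X=\|\nabla v\|_{L^2}$. We have $\int v^4\le CR^2X^4$, and $\varepsilon^2\sum v_i^4\le C\int v^4$ for finite element functions. Use $(s-h)_+^2\le s^4/h^2$ with $h=X^{4/3}$. This shows that both $F$ and $F_\varepsilon$ are at least
$$
\tfrac12X^2-R^C\big(X+X^{4/3}\big).
$$
Their values at 0 are at most $R^C$. Hence all points within 1 of either infimum satisfy $X\le R^C$. The direct method gives a solution $\bar v$ of (RP).

*Mass lumping.* Let $v$ be a finite element function with $X\le R^C$. Its continuous and discrete levels are bounded by $R^C$. This follows from $(s-h)_+\ge s-h$, and from $(s-h)_+\le s^2/h$ for $h>0$.

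Let $v^0$ equal $v_i$ on the square of side $\varepsilon$ centered at each node $i\in\Omega$, and 0 elsewhere. Then $\|v-v^0\|_{L^2}\le C\varepsilon X$. These squares lie in $\Omega$, and cover it up to an area $R^C\varepsilon$. Therefore
$$
|F(v)-F_\varepsilon(v)|\le R^C\varepsilon. \tag{14}
$$

*Interpolation.* The function $-\Delta\bar v=f+(\bar v-\bar h)_+$ has $L^2$ norm at most $R^C$. Near each vertex of $R^{-1}\mathbb Z^2$, the set $\Omega$ is a full neighborhood, or a union of at most two sectors of opening at most $3\pi/2$. A partition of unity at scale $1/R$ thus reduces the regularity of $\bar v$ to the Dirichlet problem on finitely many model polygons.

On these polygons, an $L^2$ right-hand side gives an $H^{3/2}$ solution [11]. Hence the interpolant of $\bar v$ is within $R^C\varepsilon^{1/2}$ of $\bar v$ in $H_0^1(\Omega)$. On the bounded sets considered, $F$ is $R^C$-Lipschitz. With (14), we get
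$$
\min F_\varepsilon\le\operatorname{val}(\mathrm{RP})+R^C\varepsilon^{1/2}.
$$

Choose $\varepsilon$ so that this error and the one in (14) are at most $1/(3R)$. The tank then has size $N$ for some $N\ge3R$ that is polynomial in $R$. Apply Theorem 6.2(i) with $a=0$, and then (14) to the output. □

## 8. Is planarity necessary?

**Theorem 8.1.** *Keep all the assumptions of Section 2, except that the graph of $A$ is a subgraph of the two-layer grid $\mathbb Z^2\times\{0,1\}$. With $N$ written in unary, computing $\operatorname{val}(\mathrm P)$ within $1/N$ is NP-hard. This holds even for water, with $f=0$ and no obstacle.*

**Proof.** Let $Q$ be the adjacency matrix of a graph on $k$ vertices, with $k$ large, and let $\omega$ be its clique number. Motzkin and Straus [16] proved that the maximum of $g^TQg$ over the unit simplex $\Sigma$ is $1-1/\omega$.

Let $\theta=k^{-5}$. First consider the network with stiffness $\hat A=I-\theta Q$, unit masses, $f=0$ and $L=1$. As in [6, Lemma 10.1], its cost is
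$$
\hat F(y)=\min_{g\in\Sigma}\big(\tfrac12y^T\hat Ay-g^Ty+\tfrac12|g|^2\big).
$$
Minimizing first in $y$, we obtain
$$
\min\hat F=\tfrac12\min_{g\in\Sigma}g^T(I-\hat A^{-1})g=-\frac\theta2\Big(1-\frac1\omega\Big)+O(\theta^2k^2).
$$
So knowing this value within $O(k^{-8})$ determines $\omega$.

Now take the nodes $(a,b,l)$, with $1\le a,b\le k$ and $l\in\{0,1\}$, each of mass $1/(2k)$. Let $T_a$ be the tree formed by the row $\{(a,b,0)\}_b$, the column $\{(b,a,1)\}_b$, and the vertical edge at $(a,a)$. These trees partition the nodes. Let $\mathcal L$ be the Laplacian of their union.

For $a<b$, the vertical edge at $(a,b)$ joins $T_a$ to $T_b$. Let $Q'$ be the adjacency matrix of those edges for which $Q_{ab}=1$. Set
$$
A=\frac1{2k}I-\theta Q'+\Lambda\mathcal L .
$$
Then $A\succeq I/(4k)$. On vectors that are constant on each tree, $F$ coincides with $\hat F$.

Write $F(v)=F_0(v)+\frac\Lambda2v^T\mathcal Lv$. The solutions lie in a ball about 0 of radius $k^C$, on which $F_0$ is $k^C$-Lipschitz, with $C$ independent of $\Lambda$. Let $v^0$ be obtained from a solution $v$ by averaging over each tree. Since $v^T\mathcal Lv\ge|v-v^0|^2/(2k)^2$, we have
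$$
\min\hat F\ \ge\ F(v)\ \ge\ F_0(v^0)-k^C|v-v^0|+\frac{\Lambda}{8k^2}|v-v^0|^2\ \ge\ \min\hat F-\frac{k^C}\Lambda .
$$
Take for $\Lambda$, and then for $N$, sufficiently large fixed powers of $k$. An approximation of $\operatorname{val}(\mathrm P)$ within $1/N$ then determines $\omega$. □

Thus Theorem 6.2 does not extend to two layers, unless every problem in NP can be solved in quasi-polynomial time.
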